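# HOW MANY LIMITS DOES A SPLIT EQUALITY PROBLEM WITH COUNTABLY MANY SPACES REQUIRE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Naraghirad gave a strongly convergent Halpern-type scheme for Moudafi's convex feasibility problem in two Hilbert spaces and asked about finitely many spaces. We study countably many separable real Hilbert spaces:

$$\text{Find } x_i\in C_i\ (i\in\mathbb N)\quad\text{such that}\quad A_1x_1=A_2x_2=\cdots .$$

For every fixed sequence of bounded linear operators $A_i$, we determine the least number of nested limits with which a method depending continuously on the closed convex sets $C_i$ can solve all consistent problems. Let $d$ be the dimension of the intersection of the ranges of the $A_i$. If $d=0$, or if the solution space of the linear equations is normable, a Halpern-type scheme needs one limit. Otherwise, for finite $d$, the number is exactly $d+1$ or $d+2$, according to an explicit criterion, and for infinite $d$ not even a Borel map selects solutions. In particular, for surjections from $\mathbb R^{d+1}$ onto $\mathbb R^d$, the number is $d+1$.

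*Key words and phrases*: Split equality problem, Halpern iterative scheme, Strong convergence, Baire class, Facial reduction.

## 1. INTRODUCTION

The split feasibility problem of Censor and Elfving [4] and Byrne's CQ-algorithm [3] led Moudafi [16] to the split equality problem:

$$(1.1)\qquad \text{Find } x\in C,\ y\in Q\quad\text{such that}\quad Ax=By .$$

Here $C,Q$ are closed convex level sets in Hilbert spaces and $A,B$ are bounded linear operators. His relaxed alternating CQ-algorithm converges weakly. Naraghirad [17] combined it with Halpern's anchoring [10] and obtained strong convergence to the solution nearest the anchor; see [15] for self-adaptive variants.

Two extensions appear in [17]. Its Theorem 3.2 permits countably many constraints in each of the two spaces (see also [6]). Its closing question concerns $A_1x_1=\cdots=A_mx_m$ with finitely many spaces, a problem later studied in [5]. We put these extensions together and allow countably many spaces.

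Throughout, $H,H_1,H_2,\dots$ are separable real Hilbert spaces and $A_i:H_i\to H$ are fixed bounded linear operators. Given nonempty closed convex sets $C_i\subset H_i$, consider:

$$(1.2)\qquad \text{Find } x_i\in C_i\ (i\in\mathbb N)\quad\text{such that}\quad A_1x_1=A_2x_2=\cdots .$$

Let $V=\prod_iH_i$, with the product of the norm topologies. For $C=(C_i)$, let $\Omega(C)\subset V$ be the solution set. We give the set $\mathcal D$ of all data $C$ the topology in which $C^n\to C$ means that the metric projections satisfy $P_{C_i^n}x\to P_{C_i}x$ for all $i$ and $x\in H_i$. This topology is separable and metrizable. Put $\mathcal D_0=\{C:\Omega(C)\ne\emptyset\}$.

A *solution map* is a map $\Phi:\mathcal D_0\to V$ with $\Phi(C)\in\Omega(C)$. It *uses $k$ limits*, or has Baire class $k$, if

$$\Phi(C)=\lim_{n_k\to\infty}\cdots\lim_{n_1\to\infty}\Phi_{n_1,\dots,n_k}(C)\qquad(C\in\mathcal D_0)$$

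with continuous maps $\Phi_{n_1,\dots,n_k}:\mathcal D_0\to V$. For example, a strongly convergent scheme built from $P_{C_i}$, $A_i$, $A_i^*$ and prescribed parameters uses one limit. Let $N$ be the least $k\ge1$ for which a solution map uses $k$ limits, with $N=\infty$ if there is none.

**Question 1.1.** For which operators does one limit suffice for (1.2), and what is $N$ when it does not?

Put

$$R=\bigcap_iA_i(H_i),\qquad d=\dim R,\qquad X=\{x\in V:A_ix_i=A_1x_1\ \forall i\},$$

and $p_m(x)=\max_{i\le m}\|x_i\|$. The space $X$ is normable exactly when the following holds:

**(B)** There are $m$ and constants $M_i$ such that $\|x_i\|\le M_ip_m(x)$ for all $x\in X$ and all $i$.

For finite $d$, (B) means that all but finitely many $A_i$ are injective. Indeed, (B) forces $\ker A_i=\{0\}$ for $i>m$, and the inverse of an injective $A_i$ is bounded on $R$. Let $J$ be the set of indices $i$ for which $A_i$ is not injective and $A_i(H_i)\ne R$. Theorems 3.2, 4.1 and 5.1 give the complete answer:

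| Operators | $N$ |
|---|---|
| (B) holds, or $d=0$ | $1$ |
| (B) fails, $1\le d<\infty$, $J$ finite | $d+1$ |
| (B) fails, $1\le d<\infty$, $J$ infinite | $d+2$ |
| (B) fails, $d=\infty$ | $\infty$; no solution map is Borel |

Counting nested limits goes back to the towers of algorithms of Doyle and McMullen [7] and the solvability complexity index [1]. The closest results we know are Neumann's classification of nonexpansive fixed point problems in Hilbert space, where one limit suffices [18], and the dimension hierarchy of Le Roux and Pauly for choosing a point in a closed convex set [14]. Problem (1.2) is harder because the sets $A_i(C_i)$ need not be closed and no growth bound on a solution is given.

Several ideas are borrowed. The energy in Section 3 adapts that of [16, 17], and weighted product spaces are used, for example, in [19]. Section 4 is modelled on facial reduction [2]. Section 5 combines Eidelheit's construction [8] with the usual coding by trees [12]. The new results are the exact counts and the criterion for the absence of Borel solution maps.

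## 2. PRELIMINARIES

**Lemma 2.1.** ([11]). *Let $s_n,\eta_n\ge0$, $\alpha_n\in(0,1)$, $\sum\alpha_n=\infty$ and $\zeta_n\to0$. Suppose that*

$$s_{n+1}\le(1-\alpha_n)s_n+\alpha_nb_n,\qquad s_{n+1}\le s_n-\eta_n+\zeta_n,$$

*and that $\limsup_k b_{n_k}\le0$ whenever $\eta_{n_k}\to0$. Then $s_n\to0$.*

**Lemma 2.2.**

(i) *The map $(C,x)\mapsto P_{C_i}x$ is continuous.*

(ii) *For a closed ball $B\subset H_i$, the set $\{(C,z):z\in A_i(C_i\cap B)\}$ is closed in $\mathcal D\times H$.*

(iii) *Let $f_n,f$ be continuous convex functions on $H_i$, with $f_n\to f$ uniformly on bounded sets and $f(\hat x)<0$ for some $\hat x$. Then the projections onto $\{f_n\le0\}$ converge pointwise to the projection onto $\{f\le0\}$.*

*Proof.* Nonexpansivity gives (i). For (ii), let $C^n\to C$, $x^n\in C_i^n\cap B$ and $A_ix^n\to z$. We may assume $x^n\rightharpoonup x\in B$, so $A_ix=z$. Passing to the limit in $\langle x-P_{C_i^n}x,x^n-P_{C_i^n}x\rangle\le0$ gives $x\in C_i$.

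For (iii), let $q_n,q$ be the projections of $x$. For $0<\varepsilon<1$, the point $(1-\varepsilon)q+\varepsilon\hat x$ eventually lies in $\{f_n\le0\}$. Thus $\limsup\|x-q_n\|\le\|x-q\|$. Weak cluster points of $\{q_n\}$ lie in $\{f\le0\}$, hence equal $q$, and $q_n\to q$. ■

Let $Y$ be separable and metrizable. We write $\Sigma_1(Y)$ for its open sets, $\Pi_k(Y)$ for the complements of $\Sigma_k(Y)$ sets, and $\Sigma_{k+1}(Y)$ for the countable unions of $\Pi_k(Y)$ sets.

**Lemma 2.3.** *Let $k\ge1$.*

(i) ([12, Theorem 24.3], [9]). *A map from $Y$ into a separable Fréchet space has Baire class $k$ if and only if preimages of open sets lie in $\Sigma_{k+1}(Y)$.*

(ii) ([13]). *Let $\Omega(y)\subset V$ be nonempty and closed, and let $\{y:\Omega(y)\cap U\neq\emptyset\}\in\Sigma_{k+1}(Y)$ for all open $U$. Then $\Omega$ has a selection under which preimages of open sets lie in $\Sigma_{k+1}(Y)$.*

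(iii) ([12, 22.15–22.16]). *Any two $\Sigma_{k+1}$ sets covering $Y$ contain complementary $\Sigma_{k+1}$ subsets. The Cantor space contains disjoint $\Sigma_{k+1}$ sets $S^+,S^-$ that no set in $\Sigma_{k+1}\cap\Pi_{k+1}$ separates.*

For $S^\pm$ as in (iii), it follows that

$$(2.1)\qquad\text{no real function }\zeta\text{ of Baire class }k\text{ satisfies }\zeta\ge1\text{ on }S^+\text{ and }\zeta\le-1\text{ on }S^- .$$

To see this, apply the first part of (iii) to $\{\zeta>-1\}$ and $\{\zeta<1\}$.

A *refinement* $Y'$ of $Y$ is obtained by declaring countably many closed sets $D_j$ to be open. It is homeomorphic to the graph of $y\mapsto(1_{D_j}(y))_j$, so it is separable and metrizable. Induction on $k\geq 1$ gives two facts:

**(R1)** $\Sigma_k(Y')\subset\Sigma_{k+1}(Y)$.

**(R2)** Any countably many sets in $\Sigma_{k+1}(Y)$ belong to $\Sigma_k(Y')$ for a suitable refinement $Y'$.

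A set-valued map $W:Y\rightrightarrows\mathbb R^n$ is an *$F_\sigma$-map* if its graph is $F_\sigma$. It is *lower semicontinuous* (lsc) if $\{y:W(y)\cap U\ne\emptyset\}$ is open for every open $U$. The dimension of a set means that of its affine hull, and $\operatorname{ri}$ denotes relative interior.

**Lemma 2.4.**

(i) *Finite unions, finite intersections, linear images and affine hulls of $F_\sigma$-maps are $F_\sigma$-maps.*

(ii) *For an $F_\sigma$-map $W$ and open $U$, the sets $\{y:W(y)\cap U\ne\emptyset\}$ and $\{y:\dim W(y)\ge k\}$ lie in $\Sigma_2(Y)$.*

(iii) *If $W$ is lsc and convex-valued, then $y\mapsto\operatorname{int}W(y)$ has an open graph.*

*Proof.* Projection along a compact factor preserves closed sets, so projection along a Euclidean factor preserves $F_\sigma$ sets. This gives (i) and (ii), since affine independence is an open condition. For (iii), an interior point of $W(y)$ is interior to a simplex with vertices in $W(y)$. This persists under small perturbations of the point and the vertices. ■

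## 3. STRONG CONVERGENCE THEOREMS WITH ONE LIMIT

The following scheme updates finitely many blocks at each step.

**Theorem 3.1.** *Let $c_i,\gamma_i>0$ satisfy $c_1=1$, $\sum_{i\ge2}c_i=1$ and $\gamma_i\|A_i\|^2<1$. Let $\mathcal H$ be the Hilbert space of those $x\in V$ with $\|x\|^2:=\sum_ic_i\gamma_i^{-1}\|x_i\|^2<\infty$. Fix $u\in\mathcal H$, and let $\alpha_n\in(0,1)$ satisfy*

(a) $\lim_n\alpha_n=0$;

(b) $\sum_n\alpha_n=\infty$.

*Put $x^1=u$. At step $n$, compute for $i=1,\dots,n$, in this order,*

$$(3.1)\qquad\begin{cases}z_1^n=A_1x_1^n+\sum_{j=2}^nc_j(A_jx_j^n-A_1x_1^n),\qquad z_i^n=A_1x_1^{n+1}\quad(i\ge2),\\ v_i^n=x_i^n-\gamma_iA_i^*(A_ix_i^n-z_i^n),\\ w_i^n=P_{C_i}v_i^n,\\ x_i^{n+1}=\alpha_nu_i+(1-\alpha_n)w_i^n,\end{cases}$$

*and keep $x_i^{n+1}=u_i$ for $i>n$. If $\Omega(C)\cap\mathcal H\ne\emptyset$, then $\{x^n\}$ converges strongly in $\mathcal H$ to $P_{\Omega(C)\cap\mathcal H}u$.*

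*Suppose that $C_i=\{f_i\le0\}$, where $f_i$ is continuous and convex and $\partial f_i$ is bounded on bounded sets. Then the conclusion remains true if $C_i$ is replaced in (3.1) by $\{x:f_i(x_i^n)+\langle\xi_i^n,x-x_i^n\rangle\le0\}$, where $\xi_i^n\in\partial f_i(x_i^n)$.*

*Proof.* Put $\bar x=P_{\Omega(C)\cap\mathcal H}u$, $\bar z=A_1\bar x_1$, and $w_i^n=u_i$ for $i>n$.

**Step 1.** We derive an energy inequality. For $i\le n$, let

$$\delta_i^n=(1-\gamma_i\|A_i\|^2)\|A_ix_i^n-z_i^n\|^2+\gamma_i^{-1}\|w_i^n-v_i^n\|^2 .$$

Using $\|w_i^n-\bar x_i\|^2\le\|v_i^n-\bar x_i\|^2-\|w_i^n-v_i^n\|^2$ and expanding, we obtain

$$(3.2)\qquad\gamma_i^{-1}\|w_i^n-\bar x_i\|^2\le\gamma_i^{-1}\|x_i^n-\bar x_i\|^2-\|A_ix_i^n-\bar z\|^2+\|z_i^n-\bar z\|^2-\delta_i^n .$$

Set $\rho_n=\sum_{i=2}^nc_i$, $a_n=\|A_1x_1^n-\bar z\|^2$ and $\Delta_n=\sum_{i\le n}c_i\delta_i^n$. By convexity,

$$\|z_1^n-\bar z\|^2\le(1-\rho_n)a_n+\sum_{i=2}^nc_i\|A_ix_i^n-\bar z\|^2 .$$

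Summing (3.2) with weights $c_i$ therefore gives

$$\|w^n-\bar x\|^2\le E_n+\rho_na_{n+1}-\Delta_n,$$

where

$$E_n:=\|x^n-\bar x\|^2-\rho_na_n\ge(1-\gamma_1\|A_1\|^2)\|x^n-\bar x\|^2 .$$

Since $x^{n+1}=\alpha_nu+(1-\alpha_n)w^n$ and $\rho_{n+1}\ge\rho_n$, we have

$$(3.3)\qquad E_{n+1}\le(1-\alpha_n)(E_n-\Delta_n)+\alpha_nb_n,$$

both for $b_n=\|u-\bar x\|^2$ and for $b_n=2\langle u-\bar x,x^{n+1}-\bar x\rangle$. The first choice shows that $\{x^n\}$ and $\{w^n\}$ are bounded. We now use the second.

**Step 2.** Suppose that $\Delta_{n_k}\to0$. Along these indices, for each fixed $i$,

$$w_i^n-x_i^n\to0,\qquad x_i^{n+1}-x_i^n\to0,\qquad A_ix_i^{n+1}-A_1x_1^{n+1}\to0 .$$

In the relaxed case, also $f_i(x_i^n)\le\|\xi_i^n\|\,\|w_i^n-x_i^n\|\to0$. Hence every weak cluster point of $\{x^{n_k+1}\}$ lies in $\Omega(C)\cap\mathcal H$, and $\limsup_kb_{n_k}\le0$. Lemma 2.1, with $\eta_n=(1-\alpha_n)\Delta_n$ and $\zeta_n=\alpha_nb_n$, gives $E_n\to0$. ■

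**Theorem 3.2.** *If (B) holds or $d=0$, then $N=1$.*

*Proof.* Under (B), take $u=0$ and, for $i\ge2$, take $c_i$ proportional to $2^{-i}\min\{1,\gamma_i/(1+M_i^2)\}$. Then $X\subset\mathcal H$, so (3.1) converges for every $C\in\mathcal D_0$. Its iterates are continuous in $C$ by Lemma 2.2(i).

If $d=0$, then $\Omega(C)=\prod_i(C_i\cap\ker A_i)$. Apply Theorem 3.1 separately for each $i$, with the operators $A_i,0,0,\dots$ on the spaces $H_i,\{0\},\{0\},\dots$. ■

## 4. THE EXACT NUMBER OF LIMITS FOR FINITE-DIMENSIONAL $R$

The upper bound rests on the following proposition. Its proof lowers the dimension either by one at the cost of one limit, or by at least two at the cost of two limits.

**Proposition 4.1.** *Let $Y$ be separable and metrizable. Let $W_0,W_1,\ldots:Y\rightrightarrows\mathbb R^n$ be convex-valued $F_\sigma$-maps such that $Z=\bigcap_{i\ge0}W_i$ has nonempty values. Let $E\subset W_0$ be an $F_\sigma$-map, and put*

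$$S=\{y:E(y)\cap\overline{Z(y)}\ne\emptyset\}.$$

*For every integer $e\ge0$:*

$(\mathrm P_e)$ *If $n=e$ and $W_i$ is lsc for all $i\ge1$, then $S\in\Sigma_{e+2}(Y)$.*

$(\mathrm Q_e)$ *If $Z\subset L$ for an $F_\sigma$-map $L$ whose values are affine subspaces of dimension at most $e$, then $S\in\Sigma_{e+3}(Y)$.*

*Proof.* We use induction on $e$. To prove that $S\in\Sigma_k$, it suffices to prove this relative to each member of a countable cover of $Y$ by $\Sigma_k$ sets. We often omit the argument $y$.

**Step 1.** We show that $(\mathrm P_0),\dots,(\mathrm P_e)$ imply $(\mathrm Q_e)$. For a coordinate projection $\pi:\mathbb R^n\to\mathbb R^k$ with $k\le e$, put

$$Y_\pi=\{y:\dim L\le k\le\dim\pi L\}.$$

These $\Sigma_3$ sets cover $Y$. On $Y_\pi$, the map $\pi$ is an affine bijection from $L$ onto $\mathbb R^k$. We may therefore replace $W_i$ and $E$ by $\pi(W_i\cap L)$ and $\pi(E\cap L)$ without changing $S\cap Y_\pi$. By Lemma 2.4(ii) and (R2), applied to a countable base of $\mathbb R^k$, the new maps are lsc on a refinement of $Y_\pi$. Now $(\mathrm P_k)$ and (R1) give $S\cap Y_\pi\in\Sigma_{k+3}(Y_\pi)$.

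**Step 2.** We prove $(\mathrm P_0)$ and $(\mathrm P_1)$. The first follows from Lemma 2.4(ii).

For $e\ge1$, let $Y'$ be the refinement given by the closed sets $\{y:W_i\cap U=\emptyset\}$, where $i\ge1$ and $U$ runs through a countable base. Over $Y'$, the map $F_1=\bigcap_{i\ge1}\overline{W_i}$ has a closed graph. Thus $F=W_0\cap F_1$ is a convex-valued $F_\sigma$-map over $Y'$, and $Z\subset F$. Put

$$S_0=\{y:E\cap F_1\ne\emptyset\}\in\Sigma_2(Y')\subset\Sigma_3(Y).$$

Since $\overline Z\subset F_1$ and $E\subset W_0$,

$$(4.1)\qquad S\text{ and }S_0\text{ agree at every }y\text{ for which }F\subset\overline Z .$$

If $e=1$, the open interval between a point of $F$ and a point of $Z$ lies in every $W_i$. Hence $F\subset\overline Z$ everywhere, which proves $(\mathrm P_1)$.

**Step 3.** Let $e\ge2$, and assume $(\mathrm Q_{e-1})$ and $(\mathrm Q_{e-2})$. Write the graph of $F$ as $\bigcup_rK_r$, with $K_r$ closed in $Y'\times\mathbb R^e$. Let $I$ range over the compact boxes with rational vertices. We define three countable families of sets in $\Pi_3(Y)\subset\Sigma_{e+2}(Y)$ and show that $S$ is relatively $\Sigma_{e+2}$ on each set.

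**Case 1.** For given $r,I$, consider the set on which

$$\emptyset\ne K_r(y)\cap I\subset\operatorname{int}W_i(y)\quad\text{for all }i\ge1 .$$

Nonemptiness is a closed condition in $Y'$. Each inclusion is an open condition in $Y'$, by Lemma 2.4(iii) and compactness of $I$. So this set is in $\Pi_2(Y')\subset\Pi_3(Y)$.

On it, some $z^*\in F$ is interior to all $W_i$ with $i\ge1$. For $z\in F$, the segment $(z,z^*]$ then lies in $Z$. Thus (4.1) applies.

**Case 2.** For given $i\ge1$, consider the set on which $\dim(F\cap W_i)\le e-2$. It is in $\Pi_2(Y')\subset\Pi_3(Y)$. Apply $(\mathrm Q_{e-2})$ there, in the topology of $Y'$, with $L=\operatorname{aff}(F\cap W_i)$. Then $S$ is relatively $\Sigma_{e+1}$ for $Y'$, hence relatively $\Sigma_{e+2}$ for $Y$.

**Case 3.** For given $i\ge1$ and $I$, put

$$L_{i,I}=\operatorname{aff}\big((I\cap W_i)\setminus\operatorname{int}W_i\big).$$

By Lemma 2.4, this is an $F_\sigma$-map over the *unrefined* space $Y$. Consider the set on which

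$$\dim L_{i,I}\ge e-1,\qquad\dim\big(L_{i,I}\cup(F\cap W_i)\big)\le e-1 .$$

It is the intersection of a $\Sigma_2(Y)$ set and a $\Pi_2(Y')$ set, so it is in $\Pi_3(Y)$. On it, $L_{i,I}$ is a hyperplane containing $Z$. Apply $(\mathrm Q_{e-1})$ in the topology of $Y$.

**Step 4.** We show that these sets cover $Y$. Fix $y$.

Suppose first that $F$ meets $\operatorname{int}W_i$ for every $i\ge1$. Since $F\subset\overline{W_i}$ is convex, $\operatorname{ri}F\subset\operatorname{int}W_i$ for all these $i$. Choose $z\in\operatorname{ri}F$, an index $r$ with $z\in K_r(y)$, and a box $I\ni z$ with $F\cap I\subset\operatorname{ri}F$. Then Case 1 occurs.

Otherwise $G=F\cap W_i$ misses $\operatorname{int}W_i$ for some $i\ge1$, so $\dim G\le e-1$. If $\dim G\le e-2$, Case 2 occurs.

Suppose that $M=\operatorname{aff}G$ is a hyperplane, and take $z\in\operatorname{ri}G$. If $W_i$ has a point strictly on one side of $M$, then it contains a closed half-ball centred at $z$ on that side. This cannot happen on both sides, because $z\notin\operatorname{int}W_i$. Hence near $z$ the set $W_i$ coincides with $M$ or with a closed half-space bounded by $M$. For a small box $I$ with $z\in\operatorname{int}I$, we get $L_{i,I}=M$, and Case 3 occurs. ■

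The next two lemmas give the matching lower bound. The first shows that each additional coordinate can encode one more Borel level.

**Lemma 4.1.** *Let $Y$ be separable and metrizable, let $e\ge1$, and let $S^+,S^-\in\Sigma_{e+2}(Y)$ be disjoint. There are countably many convex-valued $F_\sigma$-maps $Y\rightrightarrows\mathbb R^e$ whose intersection $Z$ has nonempty values and satisfies*

$$z_e\ge1\quad(z\in Z(y),\ y\in S^+),\qquad z_e\le-1\quad(z\in Z(y),\ y\in S^-).$$

*Proof.* For $e=1$, write $S^\pm=\bigcup_jG_j^\pm$ with $G_\delta$ sets $G_j^\pm$. Let $W_j^\pm(y)=\{z:\pm z\ge1\}$ for $y\in G_j^\pm$, and $W_j^\pm(y)=\mathbb R$ otherwise. These maps have the required properties.

Let $e\ge2$. By (R2), there are closed sets $D_1,D_2,\dots$ giving a refinement $Y'$ with $S^\pm\in\Sigma_{e+1}(Y')$. By induction, take suitable maps $W_j':Y'\rightrightarrows\mathbb R^{e-1}$, with intersection $Z'$. Put

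$$c(y)=\sum_k3^{-k}1_{D_k}(y).$$

This function is upper semicontinuous on $Y$. It encodes the indicators homeomorphically, so $y_n\to y$ in $Y'$ exactly when $y_n\to y$ in $Y$ and $c(y_n)\to c(y)$. Define the convex sets

$$W_j(y)=\{(s,w)\in\mathbb R\times\mathbb R^{e-1}:s<c(y)\}\ \cup\ \big(\{c(y)\}\times W_j'(y)\big).$$

We check that $W_j$ is an $F_\sigma$-map over $Y$. Write the graph of $W_j'$ as $\bigcup_rK_r$, with $K_r$ closed in $Y'\times\mathbb R^{e-1}$. Let $\hat K_r$ be the closure in $Y\times\mathbb R^e$ of $\{(y,c(y),w):(y,w)\in K_r\}$. Every $(y,s,w)\in\hat K_r$ satisfies $s\le c(y)$. If equality holds, the approximating points converge in $Y'$, so $(y,w)\in K_r$. Thus the graph of $W_j$ is the union of the sets $\hat K_r$ and the closed sets $\{s\le c(y)-1/r\}$.

For each rational $q$, add the map equal to $\{(s,w):s\ge q\}$ when $c(y)\ge q$, and to $\mathbb R^e$ otherwise. Its graph is the union of a closed set and an open set. These maps together impose $s\ge c(y)$. The intersection of all the maps is therefore $\{c(y)\}\times Z'(y)$. ■

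The second lemma is a version with a parameter of the known fact that convex $F_\sigma$ subsets of $\mathbb R^e$ are projections of closed convex sets.

**Lemma 4.2.** *Let $Y$ be a compact metric space and $W:Y\rightrightarrows\mathbb R^e$ an $F_\sigma$-map with nonempty convex values. There is a continuous function $g:Y\times\mathbb R^e\times\mathbb R\to[0,\infty)$, convex in its last two variables jointly, such that*

$$W(y)=\{w:g(y,w,t)=0\text{ for some }t\}.$$

*Proof.* Write the graph as an increasing union of compact sets $K_r\subset Y\times\{\|w\|\le r\}$. Put $\theta(y,w)=\min\{r^2:(y,w)\in K_r\}$, with $\min\emptyset=\infty$. Then $\theta$ is lower semicontinuous and $\theta(y,w)\ge\|w\|^2$.

The convex hull of a proper, lower semicontinuous, superlinear function on $\mathbb R^e$ is lower semicontinuous [20, Corollary 3.47]. So the convex hull $\phi(y,\cdot)$ of $\theta(y,\cdot)$ is lower semicontinuous, and its domain is $W(y)$.

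The conjugate $h(y,a)=\max_w(\langle a,w\rangle-\theta(y,w))$ is finite and convex, hence continuous, in $a$. The set $\{y:h(y,a)\ge b\}$ is closed, being the projection of a compact set. Enumerate the rational pairs $(a_n,b_n)$. Choose continuous $\varepsilon_n:Y\to[0,1]$ that are positive exactly where $h(y,a_n)<b_n$. Fenchel duality gives

$$\phi(y,w)=\sup\{\langle a_n,w\rangle-b_n:\varepsilon_n(y)>0\}.$$

The locally uniformly convergent series

$$g(y,w,t)=\sum_n\frac{2^{-n}\varepsilon_n(y)}{1+\|a_n\|+|b_n|}\max\{0,\langle a_n,w\rangle-b_n-t\}$$

vanishes exactly when $t\ge\phi(y,w)$. ■

**Theorem 4.1.** *Suppose that $1\le d<\infty$ and that infinitely many $A_i$ are not injective. Then $N=d+1$ if $J$ is finite, and $N=d+2$ if $J$ is infinite.*

*Proof.* **Step 1.** We prove the upper bounds. Take $Y=\mathcal D_0$ and $Z_i(C)=R\cap A_i(C_i)$. By Lemma 2.2(ii), these are $F_\sigma$-maps into $R\cong\mathbb R^d$. Their intersection $Z(C)$ is the set of common values $A_ix_i$ of solutions.

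If $J$ is infinite, put $W_0=L=R$ and $W_i=Z_i$ for $i\ge1$. Then $(\mathrm Q_d)$ is applicable.

If $J$ is finite, let $W_0$ be the intersection of $R$ with those $Z_i$ for which $A_i(H_i)\ne R$. All but finitely many of these $A_i$ are injective, and for them $Z_i$ has a closed graph, because $A_i^{-1}$ is continuous on $R$. Hence $W_0$ is an $F_\sigma$-map. For $i\ge1$, put $W_i=Z_i$ if $A_i(H_i)=R$, and $W_i=R$ otherwise. These maps are lsc, since $A_iP_{C_i^n}x\to A_ix$ whenever $x\in C_i$ and $C^n\to C$. Thus $(\mathrm P_d)$ is applicable.

Let $U=\{x\in V:x_i\in U_i\text{ for }i\le m\}$, where the $U_i$ are open balls. Each $U_i$ is a countable union of closed balls, so

$$E(C)=W_0(C)\cap\bigcap_{i\le m}A_i(C_i\cap U_i)$$

is an $F_\sigma$-map. We claim that

$$(4.2)\qquad\Omega(C)\cap U\ne\emptyset\iff E(C)\cap\overline{Z(C)}\ne\emptyset .$$

The forward implication is clear. Conversely, let $z\in\overline{Z(C)}$ equal $A_ix_i$, with $x_i\in C_i\cap U_i$, for each $i\le m$. Choose a solution $x^*$ with common value $z^*\in\operatorname{ri}Z(C)$. For small $\varepsilon>0$,

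$$(1-\varepsilon)z+\varepsilon z^*\in Z(C),\qquad(1-\varepsilon)x_i+\varepsilon x_i^*\in C_i\cap U_i\quad(i\le m).$$

Choosing preimages in $C_i$ for $i>m$ produces a solution in $U$. This proves (4.2).

By Proposition 4.1, the data satisfying (4.2) form a $\Sigma_{d+2}$ set if $J$ is finite, and a $\Sigma_{d+3}$ set if $J$ is infinite. Every open subset of $V$ is a countable union of sets of the form $U$, and $\Omega(C)$ is closed. Lemma 2.3(ii) and (i) give $N\le d+1$ and $N\le d+2$, respectively.

**Step 2.** Let $R_0\subset R$ be a subspace of dimension $e\ge1$, identified isometrically with $\mathbb R^e$. Suppose that there is an infinite set $J_0$ of indices $i\ge2$ for which $A_i$ is not injective and $A_i(H_i)\ne R_0$. We prove that $N\ge e+2$.

Let $Y$ be the Cantor space, and take $S^\pm$ from Lemma 2.3(iii) with $k=e+1$. Index the maps of Lemma 4.1 as $W_i$, $i\in J_0$, and let $g_i$ be given by Lemma 4.2. Choose nonzero vectors $k_i\in\ker A_i$ and $h_i\in A_i(H_i)\cap R_0^\perp$. Define

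$$C_i(y)=\{x\in H_i:g_i(y,P_{R_0}A_ix,\langle k_i,x\rangle)\le\langle h_i,A_ix\rangle\}\qquad(i\in J_0).$$

Put $C_1=A_1^{-1}(R_0)$, and $C_i=H_i$ for the remaining indices. If $x\perp\ker A_i$ and $A_ix=h_i$, then large multiples of $x$ satisfy the displayed inequality strictly. So $y\mapsto C(y)$ is continuous by Lemma 2.2(iii).

If $A_ix=z\in R_0$, the right side of the inequality is zero. Moreover, $\langle k_i,x\rangle$ can be varied freely without changing $z$. Therefore

$$R_0\cap A_i(C_i(y))=W_i(y).$$

Each $C(y)$ is thus consistent, and the common values of its solutions form the set $Z(y)$ of Lemma 4.1. If a solution map $\Phi$ used $e+1$ limits, the last coordinate of $A_1\Phi(C(y))_1$ would contradict (2.1).

Taking $R_0=R$ gives $N\ge d+2$ when $J$ is infinite. Taking $\dim R_0=d-1$ gives $N\ge d+1$ when $d\ge2$.

**Step 3.** It remains to prove that $N\ge2$ when $d=1$. Let $v$ be a unit vector in $R$, and take $S^\pm$ with $k=1$. Write $S^\pm=\bigcup_jF_j^\pm$ with closed sets $F_j^\pm$. Assign to each pair $(j,\pm)$ a different index $i$ with a nonzero $k_i\in\ker A_i$, and put

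$$C_i(y)=\{x:\pm\langle v,A_ix\rangle+\varepsilon_i(y)\langle k_i,x\rangle\ge1\},$$

where $\varepsilon_i$ is continuous and vanishes exactly on $F_j^\pm$. Leave the other blocks unconstrained.

Then $\zeta v\in A_i(C_i(y))$ exactly when $y\notin F_j^\pm$ or $\pm\zeta\ge1$. The data are consistent, and they are continuous in $y$ by Lemma 2.2(iii). By (2.1), no solution map uses one limit. ■

**Corollary 4.1.** *If $d\ge1$ and every $A_i$ is a linear surjection from $\mathbb R^{d+1}$ onto $\mathbb R^d$, then exactly $d+1$ nested limits are needed to solve all consistent problems (1.2).*

**Remark 4.1.**

(1) Every finite value of $N$ occurs, already with Euclidean spaces $H_i$ and a single repeated operator.

(2) For $d=1$, Step 3 shows that one limit fails even when every constraint is a half-plane or the whole plane.

(3) The finite lower bounds concern continuous maps $\Phi_{n_1,\dots,n_k}$. We make no claim here about methods that use discontinuous tests on the data. The next theorem also excludes such tests, as long as they are Borel.

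## 5. NONEXISTENCE OF BOREL SOLUTION MAPS

**Theorem 5.1.** *Suppose that (B) fails and $d=\infty$. Then no solution map is Borel, and hence $N=\infty$. This remains true on a family of consistent problems in which $C_2,C_3,\dots$ are fixed and $C_1$ is a half-space.*

*Proof.* **Step 1.** Since (B) fails, for every $m$ there is $j>m$ such that $\{x_j:x\in X,\ p_m(x)\le1\}$ is unbounded. By the uniform boundedness principle, we can choose $2=j_0<j_1<\cdots$ and $b_k\in H_{j_k}$ such that

$$\psi_k(x)=\langle b_k,x_{j_k}\rangle\quad\text{is unbounded on}\quad\{x\in X:p_{j_{k-1}}(x)\le1\}.$$

Let $\mathbb T$ be the set of finite sequences of positive integers. We construct $a_\sigma\in H$ and $v_\sigma,w_{k,n}\in X$, for $\sigma\in\mathbb T$ and $k,n\in\mathbb N$. Writing $\ell_\sigma(x)=\langle a_\sigma,A_1x_1\rangle$, we require

$$(5.1)\qquad\begin{gathered}\ell_\sigma(v_\tau)=\delta_{\sigma\tau},\qquad\ell_\sigma(w_{k,n})=0,\qquad\sum_\sigma p_m(v_\sigma)<\infty\ \text{ for all }m,\\ \psi_k(w_{k,n})\ge n,\qquad p_{j_{k-1}}(w_{k,n})\le2^{-k}.\end{gathered}$$

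List all the indices $\sigma$ and $(k,n)$ in one sequence. At stage $\nu$, let $X_\nu\subset X$ be the common kernel of the finitely many functionals $\ell_\tau$ already chosen.

Suppose that the current index is $\sigma$. The common values of elements of $X_\nu$ form a subspace of finite codimension in $R$. As $d=\infty$, we can choose $v_\sigma\in X_\nu$ whose common value is outside the span of the common values of all previously chosen vectors. Scale it so that $p_\nu(v_\sigma)\le2^{-\nu}$. Then choose $a_\sigma$ orthogonal to that span, with $\ell_\sigma(v_\sigma)=1$.

Suppose that the current index is $(k,n)$. The map $x\mapsto x-\sum_\tau\ell_\tau(x)v_\tau$, summed over the previous $\tau$, sends $X$ into $X_\nu$. It is bounded for $p_{j_{k-1}}$ and changes $\psi_k(x)$ by at most a constant times $p_1(x)$. Thus $\psi_k$ is still unbounded on $\{x\in X_\nu:p_{j_{k-1}}(x)\le2^{-k}\}$, and we can choose $w_{k,n}$ there. This proves (5.1).

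**Step 2.** For $x\in H_i$, write $\mu_\sigma=\langle a_\sigma,A_ix\rangle$. Let $\sigma n$ denote $\sigma$ followed by $n$. Define

$$C_2=\{x:\mu_\emptyset=1,\ \mu_\sigma\ge0\text{ for all }\sigma\}$$

and, for $k\ge1$,

$$(5.2)\qquad C_{j_k}=\Big\{x:\mu_\sigma-\sum_{n<q}\mu_{\sigma n}\le\frac{\langle b_k,x\rangle}{q}\ \text{ for all }\sigma\text{ of length }k-1\text{ and all }q\in\mathbb N\Big\}.$$

These sets are nonempty, closed and convex. Put $C_i=H_i$ for all other $i\ge2$.

Choose $\lambda_\sigma>0$ with $\sum\lambda_\sigma\|a_\sigma\|<\infty$. For a tree $T\subsetneq\mathbb T$, that is, a subset closed under initial segments, put

$$C_1(T)=\Big\{x:\sum_{\sigma\notin T}\lambda_\sigma\mu_\sigma\le0\Big\}.$$

This is a half-space, as (5.1) shows. By Lemma 2.2(iii), the data $C(T)$ depend continuously on $T\in\{0,1\}^{\mathbb T}$.

**Step 3.** We show that $C(T)$ is consistent if and only if $T$ has an infinite branch.

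For a solution, the numbers $\mu_\sigma$ are the same in all blocks. They are nonnegative and vanish outside $T$, and $\mu_\emptyset=1$. If $\mu_\sigma>0$, taking $q$ large in (5.2) gives $\mu_{\sigma n}>0$ for some $n$. This produces an infinite branch of $T$.

Conversely, let $\beta=(\beta_1,\beta_2,\dots)$ be a branch, and write $\sigma\prec\beta$ for its initial segments. By (5.1), the series

$$x=\sum_{\sigma\prec\beta}v_\sigma+\sum_kw_{k,n_k}$$

converge in $X$ for every choice of the $n_k$. The terms $w_{l,n_l}$ with $l>k$ change $\psi_k(x)$ by at most $\|b_k\|$ in total. So we can choose $n_1,n_2,\dots$ successively to ensure that $\psi_k(x)\ge\beta_k$ for all $k$.

Now $\ell_\sigma(x)$ equals $1$ if $\sigma\prec\beta$, and $0$ otherwise. The left side of the inequality in (5.2) equals $1$ if $\sigma\prec\beta$ and $q\le\beta_k$, and $0$ otherwise. Its right side is at least $\beta_k/q$. Hence $x\in\Omega(C(T))$.

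**Step 4.** Suppose that a solution map $\Phi$ is Borel on these problems. A Borel map from an arbitrary subset of a Polish space into a Polish space has a Borel extension to the whole space [12, Theorem 12.2]. Extend $T\mapsto\Phi(C(T))$ to a Borel map $\Psi$ on all trees $T\ne\mathbb T$. By Step 3, the trees among these that have an infinite branch form the Borel set

$$\{T:\Psi(T)\in\Omega(C(T))\}.$$

But the set of trees with an infinite branch is not Borel [12, Theorem 27.1]. This contradiction completes the proof. ■

**Remark 5.1.**

(1) Theorem 5.1 applies to $H=H_i=\ell^2$ and $A_i=D^i$, where $D=\operatorname{diag}(1,\frac12,\frac13,\dots)$. In contrast, any sequence of invertible operators satisfies (B), regardless of their norms or the norms of their inverses.

(2) For $d\ne0$, Theorems 3.2, 4.1 and 5.1 show that if any continuous one-limit method solves all consistent problems, then so does (3.1) with suitable weights.

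## CONCLUDING REMARKS

For finitely many spaces, or countably many constraints in two spaces, one limit solves the split equality problem. For countably many spaces, the table in Section 1 determines the required number of limits for every sequence of bounded operators between separable Hilbert spaces.

Our hard problems for $d\ge2$ use general convex sets. We leave open the following question: what is the least number of limits when every $C_i$ is required to be a closed affine subspace?
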